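\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ctwo}{c_2}
\newcommand{\cfrob}{c_{\mathrm F}}
\newcommand{\nuc}{\mathfrak n}
\newcommand{\X}{\mathcal X}
\newcommand{\Efix}{\mathcal E_{\mathrm{fix}}}
\newcommand{\Eaff}{\mathcal E_{\mathrm{aff}}}
\newcommand{\Eall}{\mathcal E_{\mathrm{all}}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MaxSE}{MaxSE}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
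\numberwithin{equation}{section}

\title{Costs of Arbitrary Decoding\\ for Pure-DP Matrix Mechanisms on Sparse Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n$ be the prefix-sum matrix. Bhowmik and Hasan showed that Laplace
mechanisms built from exact real factorizations $T_n=LR$ have optimal squared
error $\Theta(\eps^{-2}\log^3n)$. We ask whether the measurement $R$ alone
forces this error on streams of at most $N$ events, where the lower bounds for
general mechanisms do not apply. For a fixed $R$ it does: with any decoder in
place of $L$, the optimal maximum squared error is
$\Theta(\min\{N^2,\eps^{-2}\log^3n\})$. Random strategies with affine decoders
have the same order. The two freedoms together give a different one,
$\min\{N^2,\eps^{-1}N\log n,\eps^{-2}\log^3n\}$, up to a factor
$(\log\log n)^2$ in the middle term. This last lower bound holds for every
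pure-DP linear sketch with data-independent additive noise. Two structural
theorems underlie the fixed case. For every workload, arbitrary decoding is
equivalent, up to absolute constants, to entrywise approximate factorization.
And every sequence of $n$ points in the unit ball of $\ell_1$ can be cut so that
the convex hulls of its two parts are within Euclidean distance
$O((\log n)^{-3/2})$, which is sharp. As a consequence, the critical
$2/3$-nuclear lower bound for $T_n$ holds for every matrix that has its order
pattern with unit margin.
\end{abstract}

\section{Introduction}

The running totals of a stream $x\in\R^n$ are the entries of $T_nx$, where
$T_n(t,j)=\mathbf 1\{j\le t\}$. A Laplace matrix mechanism~\cite{LMHMR} computes
them in two stages. It first measures
\begin{equation}\label{eq:measure}
 w=Rx+Z,\qquad \|R\|_{1\to1}\le\eps,
\end{equation}
where $Z$ has independent coordinates of density $e^{-|z|}/2$. It then outputs
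$Lw$, where $LR=T_n$. Its maximum and mean squared errors are governed by the
costs of Arkhipov and Kalinin~\cite{AK}, defined for $A\in\R^{m\times n}$ by
\[
 \ctwo(A)=\inf_{A=LR}\|L\|_{2\to\infty}\|R\|_{1\to1},\qquad
 \cfrob(A)=\inf_{A=LR}\frac{\|L\|_{\mathrm F}}{\sqrt m}\|R\|_{1\to1}.
\]
Bhowmik and Hasan~\cite{BH} proved that both costs of $T_n$ have order
$(\log n)^{3/2}$. They did so by showing that the nuclear power
\[
 \nuc_{2/3}(A)=\inf_{A=\sum_qu_qv_q^{\mathsf T}}\ \sum_q
 \bigl(\|u_q\|_2\|v_q\|_1\bigr)^{2/3},
\]
taken over finite sums, has order $n\log n$ at $A=T_n$.

Their theorem leaves the entries of the factors free but keeps three
assumptions: the reconstruction is exact, it is linear, and $R$ is
deterministic. Privacy requires none of these. Which of them is responsible for
the exponent $3/2$?

On dense streams none is, since Harrison and Leeman~\cite{HL} have now proved
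the same lower bound for all mechanisms. The question has content on
\[
 \X_N=\{x\in\mathbb Z_{\ge0}^n:\|x\|_1\le N\},
\]
where a decoder can exploit nonnegativity, integrality and sparsity. An element
of $\X_N$ is a stream of at most $N$ events, or equally a dataset of at most $N$
points whose distribution function is wanted.

\subsection{Results}

Throughout, $0<\eps\le1$, $N\ge1$ is an integer, and all implied constants are
absolute. A \emph{strategy} is a matrix $R$ as in \eqref{eq:measure} with
finitely many rows. It is either fixed or drawn at random, independently of $x$
and $Z$. A \emph{decoder} is a measurable map $\Phi(R,w)$. We call it
\emph{affine} if it is affine in $w$ for each $R$. For a workload $A$, put
\[
 \MaxSE_N=\max_{x\in\X_N}\max_i\E\bigl(\Phi_i(R,Rx+Z)-(Ax)_i\bigr)^2 .
\]
We denote its infimum by $\Efix(A)$ for fixed strategies with arbitrary
decoders, by $\Eaff(A)$ for random strategies with affine decoders, and by
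$\Eall(A)$ for random strategies with arbitrary decoders. Bias is allowed in
all three classes.

\begin{theorem}[Optimized error on sparse streams]\label{thm:main}
For $n\ge16$,
\begin{equation}\label{eq:main-a}
 \Efix(T_n)\asymp\Eaff(T_n)\asymp\min\Bigl\{N^2,\frac{\log^3n}{\eps^2}\Bigr\},
\end{equation}
whereas
\begin{equation}\label{eq:main-b}
 \min\Bigl\{N^2,\frac{N\log n}{\eps},\frac{\log^3n}{\eps^2}\Bigr\}
 \lesssim\Eall(T_n)\lesssim
 \min\Bigl\{N^2,\frac{N\log n\,(\log\log n)^2}{\eps},\frac{\log^3n}{\eps^2}\Bigr\}.
\end{equation}
The lower bounds for $\Eaff$ and $\Eall$ hold for every $\eps$-DP additive
sketch (Definition~\ref{def:sketch}), whatever its noise distribution.
\end{theorem}

So the exponent survives nonlinear decoding, and it survives a random strategy,
but it does not survive both. The fixed case rests on a theorem about all
workloads. Write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$.

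\begin{theorem}[Arbitrary decoding is approximate factorization]\label{thm:decoder}
For a real matrix $A$, let
$\mathcal K(A)=\inf_B\{N\|A-B\|_{\max}+\ctwo(B)/\eps\}$. Then
\[
 \tfrac1{150}\,\mathcal K(A)\le\sqrt{\Efix(A)}\le\sqrt2\,\mathcal K(A).
\]
Linear decoders suffice for the upper bound.
\end{theorem}

Evaluating $\mathcal K(T_n)$ requires a lower bound that tolerates constant
error in every entry. The following geometric theorem gives more than that.

\begin{theorem}[Convex separation in the $\ell_1$ ball]\label{thm:james}
For $n\ge2$, let
\[
 \delta(n)=\sup_{\|r_1\|_1,\dots,\|r_n\|_1\le1}\ \min_{1\le t<n}
 \dist_2\bigl(\conv\{r_1,\dots,r_t\},\conv\{r_{t+1},\dots,r_n\}\bigr),
\]
where $r_j\in\ell_1$ and distance is Euclidean. Then
$\delta(n)\asymp(\log n)^{-3/2}$.
\end{theorem}

\begin{corollary}[The critical nuclear bound from order alone]\label{cor:order}
Let $n\ge16$ and let $B\in\R^{n\times n}$ satisfy $B_{tj}-B_{tj'}\ge1$ whenever
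$j\le t<j'$. Then
\[
 \nuc_{2/3}(B)\gtrsim n\log n,\qquad \ctwo(B)\ge\cfrob(B)\gtrsim(\log n)^{3/2}.
\]
\end{corollary}

The entries of $B$ need not be bounded. In statistical terms, a fixed strategy
cannot even reveal whether all events came before a certain time or all came
after it, until their number reaches order $\eps^{-1}(\log n)^{3/2}$.

\begin{corollary}[Before or after]\label{cor:tv}
Let $n\ge16$. For every fixed strategy there are a time $t$ and distributions
$P$ on $\{1,\dots,t\}$ and $Q$ on $\{t+1,\dots,n\}$, with point masses at most
$1/\lfloor\sqrt n\rfloor$, such that the following holds for all $N$. The
measurements of $N$ independent events from $P$ and of $N$ independent events
from $Q$ are at total variation distance $O(\eps N(\log n)^{-3/2})$.
\end{corollary}

The mechanism that escapes this obstruction does not need to know $N$.

\begin{theorem}[A randomized tree with a nonlinear decoder]\label{thm:upper}
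For $n\ge16$ there are a random strategy and a decoder, computable online, whose
estimates $\hat s_t$ satisfy, for all $x\ge0$ and all $t$,
\[
 \E\hat s_t=(T_nx)_t,\qquad
 \Var\hat s_t\lesssim\kappa\bigl(\kappa+(T_nx)_t\bigr),\qquad
 \kappa\asymp\frac{\log n\,(\log\log n)^2}{\eps}.
\]
\end{theorem}

\subsection{The baseline for comparison}

The theorem of~\cite{BH} covers a fixed strategy with exact linear
reconstruction. Its width criterion falls short of $n\log n$ on some entrywise
approximants of $T_n$ (Remark~\ref{rem:width}), so it cannot give
Corollary~\ref{cor:order}.

The theorem of~\cite{HL} covers all mechanisms, but its hard streams are dense.
Sparse streams are easier in general. For fixed $\eps$, Dwork, Naor, Reingold
and Rothblum~\cite{DNRR} obtain additive error $O(\log n+\log^2N)$ by
partitioning time in a data-dependent way. Theorem~\ref{thm:main} shows that
additive sketches cannot match this: at $N=\lceil\eps^{-1}\log^2n\rceil$ they
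already incur the full squared error of dense streams. In the other direction,
at $N\asymp\eps^{-1}(\log n)^{3/2}$, Theorem~\ref{thm:upper} improves on every
fixed strategy by a factor of order $\sqrt{\log n}/(\log\log n)^2$.

\subsection{Proof architecture}

The lower bounds share one entropy inequality. It says that a sign change
hidden in independent noise of small energy can be partly located.
Theorem~\ref{thm:james} follows directly (Appendix~\ref{app:sign}). Two
different reductions then deal with the decoder. For a fixed strategy, the
Laplace likelihood ratios have summable Haar coefficients, and these
coefficients form the columns of a new strategy that can be decoded linearly
(Appendix~\ref{app:fixed}). For a random strategy, we add simulated events to
the measurement and average over them, which makes any accurate decoder nearly
additive (Appendix~\ref{app:random}). The upper bound measures a few random tree
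levels precisely and many levels coarsely (Appendix~\ref{app:upper}).

\subsection{Why this criterion and this class}

The maximum criterion is the one that depends on the horizon. For error
averaged over time, split the horizon into at most $N^2$ nearly equal blocks and
count only completed blocks. This gives mean squared error
$O(\eps^{-2}\log^3(N+1))$ on $\X_N$ for every $n$.

A linear measurement can be assembled from separately held data, updated under
deletions, and published once for later use. Our lower bounds apply to anything
subsequently computed from it, including constrained least squares, sparse
recovery and Bayesian inference.

\subsection{Claim boundary}

The two sides of \eqref{eq:main-b} have the same order for $\eps N\le\log n$
and for $\eps N\ge\log^2n$. In between they may differ by $(\log\log n)^2$, and
we do not close that gap. Strategies chosen adaptively from earlier
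measurements are outside the model. Constants are not optimized.

\section{Related work and positioning}

\paragraph{Exact factorization.}
Arkhipov and Kalinin~\cite{AK} proved the order $(\log n)^{3/2}$ for binary
factors. Concurrently with~\cite{BH}, Lin, Mirrokni and Woodruff~\cite{LMW} and
Bulanek et al.~\cite{BKMNS} obtained it for real factors up to powers of
$\log\log n$. These bounds concern the matrix $T_n$ itself.
Corollary~\ref{cor:order} contains the sharp order as the case $B=T_n$, and its
proof does not use them.

\paragraph{Tree decoders.}
Ghazi et al.~\cite{GKKMW} combined a randomized search down a tree with group
privacy. Harrison and Leeman~\cite{HL} and Bairaktari, Dahl and
Larsen~\cite{BDL} developed this idea into tight bounds for continual counting.
Lemma~\ref{lem:sign} belongs to this family and is closest to~\cite{HL}, which
also uses block averages and their variance decomposition. The probes there
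detect a step of known height. Our signal has only a known sign, so we encode
the local level of the noise instead of subtracting it.

\paragraph{Optimality of linear estimators.}
Affine estimators of a linear functional are nearly minimax over convex sets in
Gaussian noise~\cite{Donoho}, and similar duality holds in other
models~\cite{JN}. Edmonds, Nikolov and Ullman~\cite{ENU} relate noninteractive
local privacy to the approximate $\gamma_2$ norm. Theorem~\ref{thm:decoder} is a
counterpart for $\ctwo$. Here the parameter set is discrete, and the linearized
estimator must again be a Laplace mechanism with bounded $\ell_1$ sensitivity.

\paragraph{Summation operators and James's criterion.}
As noted in~\cite{BH}, $T_n$ is the matrix of the summation operator
$\ell_1^n\to\ell_\infty^n$ used to characterize super weak
compactness~\cite{PW}. In that language, $\ctwo(T_n)$ is the cost of factoring
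it through the inclusion $\ell_1\to\ell_2$. James's companion
criterion~\cite{James} asks only that the convex hulls of initial and final
segments be separated. Theorem~\ref{thm:james} finds its rate for this
inclusion. For the Euclidean ball the rate is $1/\log n$, by the margin bound
for half-intervals in~\cite{FSSS}.

\section{Preliminaries}

Logarithms and entropies are natural, and $[n]=\{1,\dots,n\}$. We write
$\avg vI$ for the average of the coordinates of $v$ in $I$, and $x(I)$ for the
sum of the coordinates of $x$ in $I$.

\subsection{Norms and factorization costs}

The norm $\|L\|_{2\to\infty}$ is the largest Euclidean norm of a row, and
$\|R\|_{1\to1}$ is the largest $\ell_1$ norm of a column. Let $B=LR$ be
$n\times n$, with $u_q$ the columns of $L$ and $v_q$ the rows of $R$.
H\"older's inequality bounds $\sum_q(\|u_q\|_2\|v_q\|_1)^{2/3}$ by
$\|L\|_{\mathrm F}^{2/3}(n\|R\|_{1\to1})^{2/3}$. Hence, as in~\cite{BH},
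\begin{equation}\label{eq:holder}
 \bigl(\nuc_{2/3}(B)/n\bigr)^{3/2}\le\cfrob(B)\le\ctwo(B).
\end{equation}

A dyadic interval of level $k$ is a set
$\{(q-1)2^k+1,\dots,q2^k\}\subseteq[n]$. The binary expansion of $t$ partitions
$[t]$ into a family $\mathcal D_t$ of dyadic intervals of distinct levels. With
$d=\lfloor\log_2n\rfloor+1$, this gives
\begin{equation}\label{eq:dyadic}
 T_n=LR,\qquad \|L\|_{2\to\infty}\le\sqrt d,\qquad \|R\|_{1\to1}\le d.
\end{equation}

\subsection{Privacy and additive sketches}

A mechanism is $\eps$-DP on $\X_N$ if the probability of each output event
changes by a factor of at most $e^\eps$ between inputs at $\ell_1$ distance one.
By iteration, the factor between $0$ and $x\in\X_N$ is at most
$e^{\eps\|x\|_1}$. This is group privacy.

\begin{definition}[Additive sketch]\label{def:sketch}
An $\eps$-DP additive sketch is a random pair
$(R,Z)\in\R^{r\times n}\times\R^r$, with any joint law not depending on $x$, such
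that $x\mapsto(R,Rx+Z)$ is $\eps$-DP on $\X_N$.
\end{definition}

For the Laplace vector in \eqref{eq:measure}, the density of $Z+a$ relative to
$Z$ is
\begin{equation}\label{eq:lr}
 \Lambda_a(z)=\exp(\|z\|_1-\|z-a\|_1)\le e^{\|a\|_1}.
\end{equation}
So every fixed or random strategy gives an $\eps$-DP additive sketch. Decoders
need no randomness of their own, since averaging over it cannot increase
squared error.

\subsection{An entropy bound}

If $V$ takes values in $G\subseteq\mathbb Z$, nonnegativity of relative entropy
gives
\begin{equation}\label{eq:gibbs}
 H(V)\le\log\sum_{j\in G}e^{-3|j|}+3\,\E|V|.
\end{equation}
The first term is below $0.1$ for $G=\mathbb Z$ and below $0.05$ for
$G=\{0,1\}$.

\section{Interpretation and limitations}

\subsection{What the three regimes say}

Consider the stream size at which root squared error becomes a small fixed
fraction of $N$. With a fixed strategy, or with an affine decoder, it has order
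$\eps^{-1}(\log n)^{3/2}$. With neither restriction it is $\eps^{-1}\log n$, up
to $(\log\log n)^2$.

The construction explains why both freedoms are needed. If a prefix count is
spread over many tree levels, it can be estimated from a few precisely measured
levels, provided these are random. If it is concentrated on a few levels, coarse
measurements find it, provided the decoder can discard the levels that contain
only noise. Once $\eps N\ge\log^2n$, every level can carry a count as large as
the noise of the ordinary tree, and the gain disappears.

\subsection{Mechanism and stream scope}

Theorem~\ref{thm:decoder} changes the strategy when it linearizes the decoder.
It does not say that linear decoding is nearly optimal for each given $R$.

Streams in $\X_N$ may have several events at one time, as the real domain
of~\cite{BH} permits, and Appendix~\ref{app:random} uses this. The streams in
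Corollary~\ref{cor:tv} are binary except with probability $O(N^2/\sqrt n)$, so
the obstruction for fixed strategies does not depend on repetitions. We make no
claim about approximate privacy.

\subsection{Attribution}

Besides the tree decoders discussed above, we use several known ideas.
Lemma~\ref{lem:hoeffding} applies Hoeffding's first-order
projection~\cite{Hoeffding}. Estimating a sum from randomly assigned precisions
is the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO}, which
follows the level-set method of Indyk and Woodruff~\cite{IW}. We make it
unbiased by randomized telescoping, as in~\cite{RG}, and by the classical
Laplace deconvolution formula; see~\cite{HIPS} for debiasing of discrete Laplace
noise. To our knowledge the statements in Section~1.1 are new, as are the two
reductions for arbitrary decoders.

\section{Conclusion}

The exponent $3/2$ belongs to the fixed Laplace measurement. It follows from the
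geometry of ordered convex hulls in the $\ell_1$ ball, and no reconstruction
rule removes it. A random measurement with a nonlinear decoder does better on
sparse streams, until the number of events reaches order $\eps^{-1}\log^2n$.
Whether the iterated logarithms in \eqref{eq:main-b} are necessary remains open.

\appendix

\section{Locating a sign change}\label{app:sign}

\subsection{The entropy inequality}

Let $n=3^h$ with $h\ge1$. For $y\in[n]$ and $0\le k\le h$, let $I_k(y)$ be the
triadic interval of length $3^{h-k}$ containing $y$. Let $Y$ be uniform on $[n]$
and write $I_k=I_k(Y)$. For $1\le k\le h$, let $M_k$ be the middle third of
$I_{k-1}$. Set $\eta_k=1,0,-1$ according as $I_k$ is the left, middle or right
third of $I_{k-1}$. Thus $M_k$ lies after $Y$ when $\eta_k=1$ and before $Y$
when $\eta_k=-1$.

\begin{lemma}[Sign changes leak their location]\label{lem:sign}
Let $F,\xi$ be random vectors in $\R^n$, jointly distributed with $Y$. Suppose
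that
\begin{enumerate}
\item[(i)] $\xi$ is independent of $Y$ and $\E\|\xi\|_2^2\le ns^2$;
\item[(ii)] for some probability measure $\nu$, we have
$\Pr[F\in S\mid Y=y]\le e^\lambda\nu(S)$ for all $y$ and all measurable $S$.
\end{enumerate}
Let $X_k$ indicate the event that $\eta_k\ne0$ and
$\eta_k\avg{F-\xi}{M_k}<1$. Then
\begin{equation}\label{eq:sign}
 \frac h4\le\lambda+3\sum_{k=1}^h\E X_k+14s\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
Put $m_0=0$ and $m_k=\avg\xi{M_k}$. Let $U$ be uniform on $[0,1)$ and
independent of everything else, and put $q_k=\lfloor m_k+U\rfloor$. Then $q_0=0$
and $|q_k-m_k|<1$. The map $m\mapsto\lfloor m+U\rfloor$ is monotone and has mean
$m$, so
\[
 \E|q_k-q_{k-1}|=\E|m_k-m_{k-1}|.
\]

Suppose we know $F$, $q=(q_k)$, $X=(X_k)$ and $\eta_1,\dots,\eta_{k-1}$. These
digits determine $M_k$. If $X_k=1$, then $\eta_k\ne0$. If $X_k=0$, then
$\eta_k=1$ forces $\avg F{M_k}\ge m_k+1>q_k$, while $\eta_k=-1$ forces
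$\avg F{M_k}\le m_k-1<q_k$. In either case at most two values of $\eta_k$
remain. The chain rule gives $H(Y\mid F,q,X)\le h\log2$.

By (ii), each conditional law of $F$ has relative entropy at most $\lambda$ from
$\nu$. The mutual information of $Y$ and $F$ is therefore at most $\lambda$, and
\[
 h\log3=H(Y)\le\lambda+H(q)+H(X)+h\log2 .
\]
Apply \eqref{eq:gibbs} to each $q_k-q_{k-1}$ and each $X_k$. Since
$\log(3/2)-0.15>1/4$,
\begin{equation}\label{eq:entropy}
 \frac h4\le\lambda+3\sum_k\E X_k+3\sum_k\E|m_k-m_{k-1}|.
\end{equation}

Let $d_0=\avg\xi{I_0}$ and $d_k=\avg\xi{I_k}-\avg\xi{I_{k-1}}$. Given $\xi$, the
point $Y$ is still uniform, so orthogonality of martingale differences gives
$\sum_{k=0}^h\E d_k^2=\E\xi_Y^2\le s^2$. Let $f_0=0$ and
$f_k=m_k-\avg\xi{I_{k-1}}$. Given $\xi$ and $I_{k-1}$, we have $d_k=f_k$ with
probability at least $1/3$. Hence $\E f_k^2\le3\E d_k^2$. Finally,
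$m_k-m_{k-1}=f_k-f_{k-1}+d_{k-1}$, and Cauchy--Schwarz gives
\[
 \sum_k\E|m_k-m_{k-1}|\le(1+2\sqrt3)s\sqrt h .
\]
Substituting into \eqref{eq:entropy} proves the lemma.
\end{proof}

\subsection{Convex separation and the nuclear power}

\begin{proof}[Proof of Theorem~\ref{thm:james}]
For the lower bound, take $r_j=Re_j/d$ from \eqref{eq:dyadic}. Row $t$ of $L$
has norm at most $\sqrt d$ and takes the values $1/d$ and $0$ on the two hulls.
Hence $\delta(n)\ge d^{-3/2}$.

The sequence $\delta(n)$ is nonincreasing and at most $2$, so for the upper
bound we may assume $n=3^h$ with $h\ge1$. By truncation and continuity we may
also assume $r_j\in\R^r$ with $r$ finite. Suppose all $n-1$ distances are at
least $\delta>0$. For each $t<n$ there are a unit vector $u_t$ and a number
$\theta_t$ such that $\langle u_t,r_j\rangle-\theta_t$ is at least $\delta/2$
for $j\le t$ and at most $-\delta/2$ for $j>t$. Set $u_n=0$ and $\theta_n=0$; no
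$M_k$ contains $n$.

Let $Z$ be a standard Laplace vector independent of $Y$, let $b=8/h$, and define
\[
 F_t=\frac2\delta\bigl(\langle u_t,r_Y+bZ\rangle-\theta_t\bigr),\qquad
 \xi_t=\frac{2b}\delta\langle u_t,Z\rangle .
\]
Each coordinate of $Z$ has variance $2$, so (i) holds with
$s=16\sqrt2/(h\delta)$. By \eqref{eq:lr}, (ii) holds with $\lambda=1/b=h/8$. The
choice of $u_t$ and $\theta_t$ makes every $X_k$ zero. Now \eqref{eq:sign} gives
$h/8\le224\sqrt2/(\delta\sqrt h)$, that is, $\delta\le1792\sqrt2\,h^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Write $B=\sum_qu_qv_q^{\mathsf T}$ with nonzero terms, and let
$S=\sum_q(\|u_q\|_2\|v_q\|_1)^{2/3}$. Rescale each pair so that
$\|u_q\|_2^2=\|v_q\|_1$. The associated factorization $B=LR$ satisfies
\[
 \sum_{t=1}^n\bigl(\|L_{t,\cdot}\|_2^2+\|R_{\cdot,t}\|_1\bigr)=2S .
\]
At least $n/2$ of these summands are at most $s=4S/n$. Keep their indices, in
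order. The retained vectors $R_{\cdot,j}/s$ lie in the unit ball of $\ell_1$.
For a retained $t$, the row $L_{t,\cdot}$ has norm at most $\sqrt s$ and
separates those with $j\le t$ from those with $j>t$ by a gap of at least $1/s$.
Thus $s^{-3/2}\le\delta(\lceil n/2\rceil)$, and Theorem~\ref{thm:james} gives
$S\gtrsim n\log n$. The cost bounds follow from \eqref{eq:holder}.
\end{proof}

\begin{remark}[Why widths do not suffice]\label{rem:width}
The lower bound on $\nuc_{2/3}(B)$ in~\cite{BH} is a constant multiple of
$\sum_{k\ge1}k^{-2/3}D_k(B)^{2/3}$. Here $D_k(B)$ is the least sum of Euclidean
distances from the columns of $B$ to a subspace of dimension at most $k$.

Apply the Johnson--Lindenstrauss lemma~\cite{JL}, with distortion a small
multiple of $1/\log n$, to the rows of $L$ and columns of $R$ in
\eqref{eq:dyadic}. This gives a matrix $B$ with $\|B-T_n\|_{\max}\le1/4$, rank
$O(\log^3n)$ and trace norm $\tau=O(n\log n)$. Its singular values $s_j$ satisfy
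$D_k(B)^2\le n\sum_{j>k}s_j^2\le n\tau^2/k$, and $D_k(B)=0$ from the rank
onward. The width sum is therefore $O(n(\log n)^{2/3}\log\log n)$. Yet
Corollary~\ref{cor:order}, applied to $2B$, gives
$\nuc_{2/3}(B)\gtrsim n\log n$.
\end{remark}

\section{From arbitrary decoders to factorizations}\label{app:fixed}

\subsection{Likelihood ratios as strategy columns}

Let $L_2(Z)$ be the space of square-integrable functions of a standard Laplace
vector in $\R^r$.

\begin{lemma}[Summable likelihood coefficients]\label{lem:haar}
There is a linear isometry $\mathcal H:L_2(Z)\to\ell_2$ such that
$\|\mathcal H(\Lambda_a-1)\|_1\le148\|a\|_1$ whenever $\|a\|_1\le1$.
\end{lemma}

\begin{proof}
First let $r=1$, and identify $L_2(Z)$ with $L_2(0,1)$ by the quantile map. Then
$\Lambda_a$ becomes a monotone function $f$ of mean one with values in
$[e^{-|a|},e^{|a|}]$. Its normalized Haar coefficient on a dyadic interval $I$
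has absolute value at most $\frac12|I|^{1/2}\operatorname{osc}_If$. By
monotonicity, the oscillations over the intervals of one length sum to at most
$2\sinh|a|$. The absolute values of the nonconstant coefficients therefore sum
to at most
\[
 \sinh|a|\sum_{k\ge0}2^{-k/2}\le5|a|.
\]

In general, let $\mathcal H$ list the coefficients in the tensor product of
these bases. The function $\Lambda_a$ is a product over coordinates, and its
constant coefficient is one. Hence
\[
 \|\mathcal H(\Lambda_a-1)\|_1\le\prod_q(1+5|a_q|)-1\le e^{5\|a\|_1}-1
 \le(e^5-1)\|a\|_1 .\qedhere
\]
\end{proof}

For a fixed strategy $R$, define
\begin{equation}\label{eq:psi}
 \psi_j=\mathcal H(\Lambda_{Re_j}-1),\qquad\text{so that}\qquad
 \|\psi_j\|_1\le148\eps .
\end{equation}

\subsection{Replacing one event at a time}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
If $B=LR$ with $\|R\|_{1\to1}\le\eps$, the decoder $w\mapsto Lw$ has
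$\MaxSE_N\le N^2\|A-B\|_{\max}^2+2\|L\|_{2\to\infty}^2$. Optimizing over $B$, $L$
and $R$ proves the upper bound.

For the lower bound, fix $R$ and a decoder with $\MaxSE_N\le\sigma^2$, and omit
$R$ from the arguments of $\Phi$. We claim that, for each row $i$ and each
$v\in\R^n$ with $\|v\|_1\le1$,
\begin{equation}\label{eq:hybrid}
 |(Av)_i|\le\frac{2\sigma}N+\sigma\Bigl\|\sum_jv_j\psi_j\Bigr\|_2 .
\end{equation}
Let $P$ give mass $v_j^+$ to $e_j$ and its remaining mass to the zero vector.
Define $Q$ in the same way from $v^-$. Let $x^{(k)}\in\X_N$ be the sum of $k$
draws from $P$ and $N-k$ draws from $Q$, all independent. Put
$\beta_k=\E\Phi_i(Rx^{(k)}+Z)$. Accuracy gives
\[
 |\beta_N-N(Av^+)_i|\le\sigma,\qquad |\beta_0-N(Av^-)_i|\le\sigma .
\]

Couple $x^{(k)}$ and $x^{(k-1)}$ so that they share $N-1$ draws, with sum $x'$.
Let $f=\sum_jv_j(\Lambda_{Re_j}-1)$. A change of measure for the remaining draw
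gives
\[
 \beta_k-\beta_{k-1}=\E\bigl[\Phi_i(Rx'+Z)f(Z)\bigr]
 =\E\bigl[(\Phi_i(Rx'+Z)-(Ax')_i)f(Z)\bigr].
\]
The second equality holds because $f(Z)$ has mean zero and is independent of
$x'$. Since $x'\in\X_N$, Cauchy--Schwarz bounds the absolute value by
$\sigma\|f\|_{L_2(Z)}=\sigma\|\sum_jv_j\psi_j\|_2$. Summing over $k$ proves
\eqref{eq:hybrid}.

Let $u$ range over the finite-dimensional span of the $\psi_j$. By
\eqref{eq:hybrid},
\[
 \max_{\|v\|_1\le1}\ \min_{\|u\|_2\le\sigma}\
 \sum_jv_j\bigl(A_{ij}-\langle u,\psi_j\rangle\bigr)\le\frac{2\sigma}N .
\]
The minimax theorem gives $u_i$ with $\|u_i\|_2\le\sigma$ and
$|A_{ij}-\langle u_i,\psi_j\rangle|\le2\sigma/N$ for all $j$. Truncate all these
inner products to their first $p$ coordinates. By \eqref{eq:psi}, the resulting
matrix $B^{(p)}$ has $\ctwo(B^{(p)})\le148\eps\sigma$. Letting $p\to\infty$ gives
$\mathcal K(A)\le2\sigma+148\sigma$.
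\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Let $\ell=\lfloor\sqrt n\rfloor$ and split $[\ell^2]$ into $\ell$ consecutive
blocks of length $\ell$. Apply Theorem~\ref{thm:james} to the block averages of
$\psi_j/(148\eps)$. We obtain a block boundary $t$ and mixtures $P,Q$ of uniform
distributions on blocks, on opposite sides of $t$, such that
\[
 \Bigl\|\sum_j(P(j)-Q(j))\psi_j\Bigr\|_2\le148\eps\,\delta(\ell)
 \lesssim\eps(\log n)^{-3/2}.
\]
The left side is the $L_2(Z)$ distance between the relative densities of the two
one-event measurements. It therefore bounds their total variation distance.
Adding the contribution of further independent events, with the same law on
both sides, cannot increase this distance. Replace the $N$ events one at a time
and use the triangle inequality.
\end{proof}

\section{Lower bounds for random strategies}\label{app:random}

Fix an $\eps$-DP additive sketch and a decoder for $T_n$ with
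$\MaxSE_N\le\sigma^2$. Restricting to an initial segment, we may assume $n=3^h$.
With the notation of Appendix~\ref{app:sign}, define
\[
 \pi_t=\frac1h\sum_{k=1}^h\operatorname{Unif}\bigl(I_{k-1}(t)\bigr).
\]

\subsection{Averaging over simulated events}

\begin{lemma}[Nearly additive response]\label{lem:hoeffding}
Let $1\le\mu\le N$ be an integer. There are measurable maps $\Gamma_t$, and
functions $\zeta_t$ and $g_t(y)$ of $(R,Z)$, such that for all $t,y\in[n]$,
\[
 \Gamma_t(R,\mu Re_y+Z)=\mu T_n(t,y)+\zeta_t+g_t(y),
\]
\[
 \E\zeta_t^2\le\sigma^2,\qquad \E\sum_y\pi_t(y)g_t(y)^2\le\rho^2 .
\]
One may take $\rho=\sigma\sqrt{2\mu/N}$. If the decoder is affine, one may take
$\rho=2\sigma\mu/N$.
\end{lemma}

\begin{proof}
Fix $t$ and let $J=\lfloor N/\mu\rfloor\ge N/(2\mu)$. Draw $y_1,\dots,y_J$ from
$\pi_t$, independently of each other and of $(R,Z)$. Put
$x'=\mu\sum_{i=2}^Je_{y_i}$ and $x=\mu e_{y_1}+x'\in\X_N$. Define
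\begin{align*}
 G&=\Phi_t(R,Rx+Z)-(T_nx)_t,\\
 \zeta_t&=\E[G\mid R,Z],\qquad g_t(y)=\E[G\mid R,Z,y_1=y]-\zeta_t,\\
 \Gamma_t(R,w)&=\E_{x'}\bigl[\Phi_t(R,w+Rx')-(T_nx')_t\bigr].
\end{align*}
The measure $\pi_t$ has full support, and the stated identity follows from the
definitions. Given $(R,Z)$, the function $G$ is symmetric in $y_1,\dots,y_J$.
Its projection onto the constants is $\zeta_t$, and its projection onto the
mean-zero functions of $y_i$ is $g_t(y_i)$. These subspaces are mutually
orthogonal. Bessel's inequality gives
\[
 \E\zeta_t^2+J\,\E\sum_y\pi_t(y)g_t(y)^2\le\E G^2\le\sigma^2 .
\]

If $\Phi(R,w)=L_Rw+c_R$, take instead $\Gamma=\Phi$, $\zeta=L_RZ+c_R$ and
$g_t(y)=\mu\Delta_{ty}$, where $\Delta=L_RR-T_n$. Accuracy at $x=0$ gives
$\E\zeta_t^2\le\sigma^2$. Accuracy at $x=Ne_y$ and the triangle inequality then
give $N^2\E\Delta_{ty}^2\le4\sigma^2$.
\end{proof}

The simulated events depend on $t$, but all $n$ maps $\Gamma_t$ are applied to
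one measurement of $\mu$ real events. Group privacy is needed only for those
$\mu$ events.

\subsection{Applying the entropy inequality}

\begin{theorem}[Additive-sketch lower bounds]\label{thm:sketch}
For every decoder,
$\sigma^2\gtrsim\min\{N^2,Nh/\eps,h^3/\eps^2\}$. For an affine decoder,
$\sigma^2\gtrsim\min\{N^2,h^3/\eps^2\}$.
\end{theorem}

\begin{proof}
Suppose first that $h\ge8$, and take
\[
 \mu=\min\{N,\lfloor h/(8\eps)\rfloor\}\asymp\min\{N,h/\eps\}.
\]
Let $Y$ be uniform and independent of $(R,Z)$. Using Lemma~\ref{lem:hoeffding},
put
\[
 F_t=\frac4\mu\Gamma_t(R,\mu Re_Y+Z)-2,\qquad \xi_t=\frac4\mu\zeta_t .
\]
Condition (i) of Lemma~\ref{lem:sign} holds with $s=4\sigma/\mu$. Condition (ii)
holds with $\lambda=\eps\mu\le h/8$, by group privacy relative to the empty
stream.

If $\eta_k\ne0$ and $t\in M_k$, then $F_t-\xi_t=2\eta_k+4g_t(Y)/\mu$. So $X_k=1$
implies $|\avg{g_\cdot(Y)}{M_k}|>\mu/4$. The inequalities of Markov and Jensen
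give
\[
 \E X_k\le\frac{16}{\mu^2}\E\avg{g_\cdot(Y)^2}{M_k}
 \le\frac{48}{\mu^2}\E\avg{g_\cdot(Y)^2}{I_{k-1}} .
\]
Drawing $Y$ uniformly and then $t$ uniformly from $I_{k-1}(Y)$ gives the same
joint law as drawing $t$ uniformly and then $Y$ uniformly from $I_{k-1}(t)$.
Summing over $k$ therefore yields $\sum_k\E X_k\le48h\rho^2/\mu^2$. By
\eqref{eq:sign},
\[
 \frac h8\le\frac{144h\rho^2}{\mu^2}+\frac{56\sigma\sqrt h}\mu .
\]
Hence $\rho\ge\mu/48$ or $\sigma\ge\mu\sqrt h/896$. The two values of $\rho$ give
$\sigma^2\gtrsim\min\{N\mu,h\mu^2\}$ in general, and
$\sigma^2\gtrsim\min\{N^2,h\mu^2\}$ in the affine case. Substituting $\mu$ proves
both claims.

If $h<8$, let $\mu=\min\{N,\lfloor1/\eps\rfloor\}$, and let $V$ be the first
output on the empty stream. Then $\E V^2\le\sigma^2$. Accuracy at $\mu e_1$ and
group privacy give $\E(V-\mu)^2\le e\sigma^2$. So
$\sigma\gtrsim\min\{N,1/\eps\}$, which suffices for bounded $h$.
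\end{proof}

\section{Randomized dyadic upper bounds}\label{app:upper}

\subsection{Strategy and decoder}

Let $h=2^K$ be the least power of two with $n<2^h$. For $0\le i\le K$, set
\[
 b_i=\frac{2^i(K+1)}\eps,\qquad a_i=2Kb_i,\qquad
 \kappa=a_K=\frac{2K(K+1)h}\eps .
\]
This $\kappa$ has the order stated in Theorem~\ref{thm:upper}. Choose independent
uniformly random sets $S_i\subseteq\{0,\dots,h-1\}$ with $|S_i|=2^i$. The
strategy has one row for each $i$ and each dyadic interval $I$. That row is
$\mathbf 1_I/b_i$ if the level of $I$ lies in $S_i$, and is zero otherwise. Every
column has $\ell_1$ norm at most $\sum_i2^i/b_i=\eps$. After rescaling, each
nonzero row supplies
\[
 w_{i,I}=x(I)+b_iZ_{i,I}.
\]

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to
$1$ on $[2,\infty)$. Define
\[
 G_0(w)=w,\qquad G_i(w)=w\chi(w/a_i)\quad(1\le i\le K),\qquad G_{K+1}=0,
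\]
\[
 g_i=G_i-G_{i+1},\qquad \phi_i=g_i-b_i^2g_i''\qquad(0\le i\le K).
\]
Then $\sum_ig_i(w)=w$, and $g_i\ge0$ on $[0,\infty)$. The decoder outputs
\begin{equation}\label{eq:estimator}
 \hat s_t=\sum_{i=0}^K\frac h{2^i}
 \sum_{\substack{I\in\mathcal D_t\\ \operatorname{level}(I)\in S_i}}
 \phi_i(w_{i,I}).
\end{equation}
It uses only intervals completed by time $t$, so the mechanism is online.

\subsection{Mean and variance}

Let $Z$ be a standard Laplace variable. Integrating twice by parts on each
half-line gives
\begin{equation}\label{eq:deconv}
 \E\phi_i(m+b_iZ)=g_i(m).
\end{equation}
Define $V_i(m)=\E\phi_i(m+b_iZ)^2$ for $i<K$, and
$V_K(m)=\Var\phi_K(m+b_KZ)$.

\begin{lemma}[Cost of one interval]\label{lem:variance}
For $m\ge0$, we have $V_0(m)\lesssim a_0^2$ and
\[
 V_i(m)\lesssim a_i^2\bigl(\mathbf 1\{a_i\le2m\}+1/h\bigr)\qquad(1\le i\le K).
\]
\end{lemma}

\begin{proof}
For $1\le i\le K$, the function $G_i''$ is supported in $[a_i,2a_i]$ and is
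$O(1/a_i)$. Thus $b_i^2|g_i''|\lesssim a_i$ for $0\le i\le K$. Write $w=m+b_iZ$.

For $i=0$, we have $|g_0(w)|\le4a_0+w^-\le4a_0+b_0|Z|$. This proves the first
bound.

For $1\le i<K$, the function $g_i$ is supported in $[a_i,4a_i]$, so
$|\phi_i(w)|\lesssim a_i\mathbf 1\{w\ge a_i\}$. If $2m<a_i$, then $w\ge a_i$
requires $Z>K$. That event has probability at most $e^{-K}\le1/h$.

For $i=K$, the function $\phi_K$ vanishes below $a_K$, and
$|\phi_K(w)-w^+|\lesssim a_K$. Since $|w^+-m|\le b_K|Z|$, we always have
$V_K(m)\le\E(\phi_K(w)-m)^2\lesssim a_K^2$. If $2m<a_K$, then also
$|\phi_K(w)|\lesssim(a_K+b_KZ)\mathbf 1\{Z>K\}$. The second moment of this bound
is $O(a_K^2e^{-K})$, because $\E[Z^2;Z>K]\lesssim K^2e^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each level lies in $S_i$ with probability $2^i/h$. By \eqref{eq:deconv},
\[
 \E\hat s_t=\sum_{I\in\mathcal D_t}\sum_ig_i(x(I))=(T_nx)_t .
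\]

The $K+1$ outer summands in \eqref{eq:estimator} are independent. We claim that
summand $i$ has variance at most $h2^{-i}\sum_{I\in\mathcal D_t}V_i(x(I))$. For
$i=K$ all levels are selected, and the claim follows from independence of the
noise. For $i<K$, the selection indicators of distinct levels have nonpositive
covariance, and the means $g_i(x(I))$ are nonnegative. All cross covariances are
therefore nonpositive. Bounding each individual variance by its second moment
proves the claim.

We have $h2^{-i}a_i=\kappa$ and $|\mathcal D_t|\le h$. So
Lemma~\ref{lem:variance} gives
\[
 \Var\hat s_t\lesssim\kappa^2+\kappa\sum_{I\in\mathcal D_t}\sum_{i=1}^K
 a_i\bigl(\mathbf 1\{a_i\le2x(I)\}+1/h\bigr).
\]
Since the $a_i$ double at each step, the inner sum is at most
$4x(I)+2\kappa/h$. Hence $\Var\hat s_t\lesssim\kappa^2+\kappa(T_nx)_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
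The zero decoder has error $N^2$, and \eqref{eq:dyadic} gives error at most
$2d^3/\eps^2$. Both mechanisms are fixed and linear, so these bounds hold in all
three classes. If $N\ge\kappa$, Theorem~\ref{thm:upper} gives
$\Eall(T_n)\lesssim\kappa N$. If $N<\kappa$, the zero decoder gives the same
bound. This proves all the upper bounds.

The lower bounds for $\Eaff$ and $\Eall$, and their extension to additive
sketches, are Theorem~\ref{thm:sketch}. For $\Efix$, take any $B$. Either
$\|T_n-B\|_{\max}\ge1/4$, or $2B$ satisfies the hypothesis of
Corollary~\ref{cor:order}. Therefore
$\mathcal K(T_n)\gtrsim\min\{N,\eps^{-1}(\log n)^{3/2}\}$, and
Theorem~\ref{thm:decoder} completes the proof.
\end{proof}

\end{document}
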